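# Maximizing a function of two linear forms in binary variables in time $\tilde O(s^{4/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of $F(l_1(\mathbf x),l_2(\mathbf x))$ over $\mathbf x\in\{0,1\}^n$, where $l_1,l_2$ are linear and $F$ is monotone in its second argument. To solve this for every such $F$, one needs the extreme values of $l_2$ on all level sets of $l_1$. This amounts to solving a 0-1 knapsack problem for all right-hand sides at once. If $l_1$ takes $s$ distinct values, dynamic programming needs about $ns$ steps, and known refinements need about $s^{3/2}$.

We give a deterministic algorithm using $O(n+s^{4/3}\log^{7/2}s)$ operations, for arbitrary real coefficients. In particular, a 0-1 knapsack problem with integer weights of total size $L$ can be solved for all capacities in $\tilde O(L^{4/3})$ time. A best disjunction of $n$ categorical predicates on $N$ records can be found from the category counts in $\tilde O(n+N^{4/3})$ time.

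## 1 Introduction

Let a data set consist of positive examples $D^+$ and negative examples $D^-$, and let a categorical attribute divide it into $n$ categories. A vector $\mathbf x\in\{0,1\}^n$ selects some of the categories and thereby defines a binary feature. The fractions of $D^+$ and $D^-$ having this feature are linear functions

$$l_1(\mathbf x)=a_0+\sum_{i=1}^n a_ix_i,\qquad l_2(\mathbf x)=b_0+\sum_{i=1}^n b_ix_i .$$

Boros and Meñkov [5] formulated the choice of a most useful feature as

$$\max_{\mathbf x\in\{0,1\}^n}F(l_1(\mathbf x),l_2(\mathbf x)), \tag{1}$$

and studied it under the following condition.

**(M)** Each of the functions $Y\mapsto F(X,Y)$ is monotone, in a direction which may depend on $X$.

This covers the fraction $X(1-Y)+(1-X)Y$ of separated pairs. It also covers criteria with arbitrary rewards or constraints on the coverage $X$.

Under (M), the optimum of (1) is the largest of the numbers $F(t,Z(t))$ and $F(t,z(t))$, where $t$ runs over the values of $l_1$ and

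$$Z(t)=\max\{l_2(\mathbf x)\mid l_1(\mathbf x)=t\},\qquad z(t)=\min\{l_2(\mathbf x)\mid l_1(\mathbf x)=t\}. \tag{2}$$

We call $Z$ the *profile* of the instance, and we write $s$ for the number of distinct values of $l_1$. Since (M) says nothing about the dependence on $X$, an algorithm that accesses $F$ by evaluation must examine all $s$ of them. The question is how close to $s$ the cost of computing (2) can be brought.

When the values of $l_1$ lie in an arithmetic progression with $L+1$ terms, [5] computes (2) in $O(nL)$ time by Bellman's recursion [4]. Variables with equal coefficients $a_i$ can be handled together [3, 16], which replaces $n$ by the number of distinct coefficients. That number is $O(\sqrt s)$, so this gives $\tilde O(n+s^{3/2})$ time. Here $\tilde O$ suppresses logarithmic factors. When both forms have integer coefficients of total size $L$, bounded monotone convolution [12] gives the same exponent, $\tilde O(n+L^{3/2})$.

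Much of the recent progress on the knapsack problem concerns a single capacity. For integer weights at most $w$, Bringmann [6] and Jin [15] obtained $\tilde O(n+w^2)$ time, following Chen, Lian, Mao and Zhang [10]. See also [7] for small profits. Within this time one can compute a stretch of the profile of length about $w$ [18, Lemma 8]. Covering the whole profile in this way, and treating large weights by Bellman's recursion, again leads to $L^{3/2}$.

Subquadratic $(\min,+)$-convolution [2] has since lowered the bound for one capacity to $\tilde O(n+w^{1.834+\epsilon})$ [19]. Even that cost per stretch would give an exponent above $1.45$ for the whole profile. We know of no earlier bound with exponent below $3/2$ for (2), in terms of either $L$ or $s$.

## 2 Main Results

We count arithmetic operations and comparisons, and we assume that $F$ can be evaluated in $O(1)$ time. Our main result lowers the exponent to $4/3$ and requires no arithmetic assumption on $l_1$.

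**Theorem 1** *Let $l_1,l_2$ have arbitrary real coefficients, and let $l_1$ take $s$ distinct values on $\{0,1\}^n$. All these values, together with the numbers (2), can be computed deterministically in*

$$O\big(n+s^{4/3}\log^{7/2}s\big)$$

*time, without prior knowledge of $s$. Afterwards, a vector attaining any one of the numbers (2) can be produced in $O(n)$ time. Consequently, problem (1) can be solved within the same bound for every $F$ satisfying (M).*

In the data analysis problem we have $s\le |D^+|+1$. The following statement therefore replaces the $O(n|D^+|)$ bound of [5].

**Corollary 1** *Given the category counts and a function $F$ satisfying (M), a best disjunction can be found in $\tilde O(n+|D^+|^{4/3})$ time. Each further criterion costs $O(n+|D^+|)$ time.*

The proof has two parts. In Sections 4 and 5 we treat small integer coefficients.

**Theorem 2** *If $a_1,\dots,a_n$ are integers in $[1,w]$ and $b_1,\dots,b_n$ are arbitrary reals, then the profile can be computed in $O\big(s\sqrt w\,\log^{7/2}(sw)\big)$ time.*

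In Section 6 we show that every real instance is close to this case. All but $O(s^{1/3})$ of its distinct coefficients $|a_i|$ are integers of size $O(s^{2/3})$ when measured in a suitable unit, and this unit can be found quickly. Theorems 1 and 2 also give the following.

**Corollary 2** *A 0-1 knapsack problem with real profits and positive integer weights, of maximum $w$ and sum $L$, can be solved for all capacities $0,1,\dots,L$ in deterministic time $\tilde O\big(L\min\{\sqrt w,\,L^{1/3}\}\big)$.*

We use two published results on subset sums, due to Bringmann and Wellnitz [9] and to DeVos, Goddyn, Mohar and Šámal [13]. Both are stated where they are needed.

The exchange argument of Section 4 is of the kind developed in [6, 10, 15]. Such arguments were applied to ranges of capacities, for approximation, in [11]. Our contributions are the recursion of Section 5, whose tables can be charged to the subset sums of the instance, and the reduction of Section 6. The exponent $4/3$ also occurs in the output-sensitive algorithm of Bringmann and Nakos [8]. That algorithm solves a different problem: it lists the subset sums below a threshold, with no objective function.

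Section 7 gives a compact description of all optimal solutions and discusses what remains open.

## 3 Tables

We complement the variables with $a_i<0$, fix those with $a_i=0$ according to the sign of $b_i$, and remove the constant terms. This takes $O(n)$ time and does not change $s$. Thus we may assume that $a_i>0$ for all $i$, which implies $n<s$. It suffices to compute $Z$, since $z$ is obtained by changing the signs of the $b_i$.

We refer to index $i$ as an *item* of *weight* $a_i$ and *profit* $b_i$. For a set $S$ of items, $a(S)$ and $b(S)$ denote its total weight and profit. Let $\Sigma$ be the set of all values $a(S)$, so that $|\Sigma|=s$.

A *table* is a real function $h$ on a finite nonempty set of reals, stored as a sorted list. *Inserting* a set $B$ of items into $h$ means computing the table

$$(h\oplus B)(t)=\max\{h(t-a(S))+b(S)\mid S\subseteq B,\ t-a(S)\in\operatorname{dom}h\}.$$

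The following lemma is the method of [3, 16], adapted to sparse tables.

**Lemma 1** *If $B$ has $d$ distinct weights and $h\oplus B$ has $M$ entries, then $h\oplus B$ can be computed in $O(dM\log(2M))$ time.*

**Proof.** We insert one weight class at a time. All intermediate domains are contained in the final one, and $|B|<M$. It is therefore enough to treat $k$ items of a common weight $a$.

Let $\beta(j)$ be the sum of their $j$ largest profits, for $0\le j\le k$. The sequence $\beta$ is concave, and the new value at $t$ is $\max_j\{h(t-ja)+\beta(j)\}$.

We list the new domain in increasing order, using a priority queue initialized with $\operatorname{dom}h$. With each point $t$ we keep the least $j\ge0$ such that $t-ja\in\operatorname{dom}h$, and we add $t+a$ to the queue if $j<k$. We then split the domain into maximal progressions of difference $a$. All this takes $O(M\log(2M))$ time.

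On each progression we need the $(\max,+)$-convolution of $\beta$ with an array whose entries are real or $-\infty$. Since $\beta$ is concave, matrix searching [1] does this in time linear in the length of the progression. For this form, with infinite entries, see [18, Lemma 2]. □

Every new entry will keep a pointer to the entry from which it was obtained, together with the maximizing $j$. Each item will be inserted at most once along any chain of pointers. Hence the set represented by an entry can be recovered in $O(n)$ time.

## 4 Blocks that separate optimal solutions

In this section and the next, all weights are integers in $[1,w]$. We use the following result, specialized to sets.

**Lemma 2 (Theorems 4.1 and 4.2 in [9])** *There is an absolute constant $c\ge2$ with the following property. Let $X$ be a set of $r$ integers in $[1,w]$ with sum $\sigma$, where $r^2\ge cw\log_2(2r)$. Then there is an integer $g$ with $1\le g\le4\sigma/r^2$ such that the set $X'=\{x/g\mid x\in X,\ g\text{ divides }x\}$ has at least $3r/4$ elements and sum $\sigma'\ge3\sigma/(4g)$. Moreover, every integer in $[\lambda,\sigma'-\lambda]$ is a subset sum of $X'$, where $\lambda=c\,\sigma'\max(X')/|X'|^2$.*

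From now on we fix

$$r=\big\lceil\sqrt{8cw\log_2(2w)}\,\big\rceil .$$

**Lemma 3** *Let $X$ be a set of $r$ distinct integers in $[1,w]$ with sum $\sigma$. Let $Y$ be a multiset of integers in $[1,w]$ with sum at least $\sigma$. Then $X$ and $Y$ have a common positive subset sum.*

**Proof.** Since $r\le w$, Lemma 2 applies. From $r^2\ge8cw$ we get

$$gw\le\frac{4\sigma w}{r^2}\le\frac\sigma4,\qquad g\lambda\le\frac{16\,cw\sigma}{9r^2}\le\frac\sigma4,\qquad g(\sigma'-\lambda)\ge\frac\sigma2 .$$

Thus every multiple of $g$ in $[\sigma/4,\sigma/2]$ is a subset sum of $X$.

Any $g$ integers contain a nonempty group whose sum is divisible by $g$. We remove such groups from $Y$ until fewer than $g$ elements remain. Each group has sum at most $gw\le\sigma/4$, and together the groups have sum at least $\sigma-gw\ge3\sigma/4$. Adding them one by one, we reach a multiple of $g$ in $[\sigma/4,\sigma/2]$. □

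Let us number the items so that

$$b_1/a_1\ge b_2/a_2\ge\dots\ge b_n/a_n. \tag{3}$$

We scan this list and close a *block* as soon as it contains $2r$ distinct weights. This produces consecutive blocks $B_1,\dots,B_m$, followed by a remainder $B_*$ with fewer than $2r$ distinct weights. The remainder is set aside until the end.

Put

$$\sigma_j=a(B_j),\qquad T_0=0,\qquad T_j=\sigma_1+\dots+\sigma_j,\qquad T_{m+1}=T_m .$$

We write $B_{<j}$, $B_{\ge j}$, and so on, for the corresponding unions of the blocks $B_1,\dots,B_m$.

Call $t$ *attainable* if it is the weight of a subset of $B_{\le m}$. Among the most profitable such subsets, let $S_t$ be the one with the lexicographically largest characteristic vector.

**Lemma 4** *Let $t$ be attainable and let $1\le j\le m$.*

*(i) If $t\le T_j$, then $a(S_t\cap B_{\ge j})\le2\sigma_j$.*

*(ii) If $t\ge T_{j-1}$, then $a(B_{\le j}\setminus S_t)\le2\sigma_j$.*

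**Proof.** Suppose that $U\subseteq B_{\le m}\setminus S_t$ and $V\subseteq S_t$ are nonempty, and that all of $U$ precedes all of $V$. Then $a(U)\ne a(V)$. Otherwise, replacing $V$ by $U$ would preserve the weight, would not decrease the profit by (3), and would increase the characteristic vector.

We claim that at least one of the following inequalities holds:

$$a(S_t\cap B_{>j})<\sigma_j,\qquad a(B_{<j}\setminus S_t)<\sigma_j . \tag{4}$$

Choose $2r$ items of distinct weights in $B_j$. If $r$ of them lie outside $S_t$ and the first inequality fails, then Lemma 3, applied to these items and to $S_t\cap B_{>j}$, gives a forbidden pair $U,V$. Otherwise $r$ of them lie in $S_t$. If the second inequality then fails, Lemma 3 applied to these items and to $B_{<j}\setminus S_t$ again gives a forbidden pair. This proves the claim.

Part (i) is immediate if the first inequality in (4) holds. If the second one holds, then

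$$a(S_t\cap B_{\ge j})=t-T_{j-1}+a(B_{<j}\setminus S_t)<2\sigma_j .$$

Part (ii) is immediate if the second inequality holds. If the first one holds, then

$$a(B_{\le j}\setminus S_t)=T_j-t+a(S_t\cap B_{>j})<2\sigma_j .\qquad\square$$

The bounds in Lemma 4 depend only on the weight of the separating block itself. By splitting at the lightest blocks first, we can therefore ensure that every block is inserted into a table whose range is at most a constant times that block's weight.

## 5 An algorithm for small integer weights

The following procedure receives a table for the items outside the blocks $B_p,\dots,B_q$. It is responsible for the attainable values in $[T_{p-1},T_{q+1}]$.

> **Procedure Solve$(p,q,h)$**
>
> **Step 1:** If $p>q$, report all entries of $h$ and return.
>
> **Step 2:** Let $R$ be the power of two with $R/4\le\min_{p\le i\le q}\sigma_i<R/2$. Call an index $i\in[p,q]$ *light* if $\sigma_i<R/2$. Let the *pivot* $j$ be a median of the light indices.
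>
> **Step 3:** Set $h^-=h$. For $i=q,q-1,\dots,j$, replace $h^-$ by $h^-\oplus B_i$ and restrict it to $[T_{p-1}-R,\ T_{p-1}+R]$. Then call Solve$(p,j-1,h^-)$.
>
> **Step 4:** Set $h^+=h$. For $i=p,p+1,\dots,j$, replace $h^+$ by $h^+\oplus B_i$ and restrict it to $[T_i-R,\ T_i+R]$. Then call Solve$(j+1,q,h^+)$.

> **Algorithm A**
>
> **Input:** Items with integer weights in $[1,w]$ and real profits.
>
> **Step 1:** Sort the items as in (3), and form $B_1,\dots,B_m$ and $B_*$.
>
> **Step 2:** Call Solve$(1,m,h_0)$, where $h_0$ has the single entry $h_0(0)=0$.
>
> **Step 3:** For each reported weight keep the largest reported profit. Insert $B_*$ into the resulting table.
>
> **Output:** The table obtained in Step 3.

Three facts follow directly from the procedure.

- The radius $R$ does not decrease from a call to its descendants.
- The blocks $B_{p-1}$ and $B_{q+1}$, when they exist, were pivots of ancestors. Hence their weights, like that of $B_j$, are below $R/2$.
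- In a call with $p\le q$, the domain of $h$ lies in $[T_{p-1}-R,\ T_{p-1}+R]$.

**Lemma 5** *Algorithm A computes the profile.*

**Proof.** Every entry of every table is the weight and profit of an actual subset of the items inserted so far. Say that a table for an item set $E$ *serves* $t$ if it has an entry at $a(S_t\cap E)$ of value at least $b(S_t\cap E)$. Insertion preserves this property.

We show by induction that the table passed to Solve$(p,q,\cdot)$ serves every attainable $t\in[T_{p-1},T_{q+1}]$. This is clear for the first call. It remains to check that the restrictions never delete a required entry.

In Step 3, let $t\in[T_{p-1},T_j]$. After $B_i$ is inserted, the required entry is at

$$T_{p-1}-a(B_{\le p-1}\setminus S_t)+a(S_t\cap B_{\ge i}).$$

The subtracted term is zero if $p=1$. Otherwise it is at most $2\sigma_{p-1}<R$ by Lemma 4(ii). Since $i\ge j$, the last term is at most $2\sigma_j<R$ by Lemma 4(i). Both terms are nonnegative, so the entry is kept.

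In Step 4, let $t\in[T_j,T_{q+1}]$. After $B_i$ is inserted, the required entry is at

$$T_i-a(B_{\le i}\setminus S_t)+a(S_t\cap B_{\ge q+1}).$$

Since $i\le j$, the subtracted term is at most $2\sigma_j<R$. The last term is zero if $q=m$, and otherwise at most $2\sigma_{q+1}<R$. This entry is kept as well.

The intervals of the two recursive calls cover the interval of their parent. Thus each attainable $t$ is served in some call with $p>q$, where all $m$ blocks have been inserted. The reported entries therefore give the exact profile of $B_{\le m}$, and inserting $B_*$ completes the computation. □

**Lemma 6** *The tables produced by all block insertions in Solve, taken before restriction, have $O(s\log^2(sw))$ entries in total.*

**Proof.** Consider the insertion of $B_i$ in a call of radius $R$. We claim that the resulting table has at most

$$\big|\Sigma\cap[T_{i-1}-R,\ T_i+R]\big| \tag{5}$$

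entries.

In Step 4, its domain is contained in the set in (5).

In Step 3, its domain lies in $[T_{p-1}-R,\ T_{p-1}+R+\sigma_i]$, and the represented sets use none of $B_p,\dots,B_{i-1}$. Adding all these blocks to each set translates the domain by $T_{i-1}-T_{p-1}$ into the set in (5). This proves the claim.

Define the *type* of a call with $p\le q$ as the pair $(R,e)$, where $e$ is the number of its proper ancestors with the same radius. There are $O(\log(2nw))$ possible radii. While the radius stays the same, the number of light indices is at least halved in each generation, so $e\le\log_2m$. Hence there are $O(\log^2(sw))$ types.

Fix a type. No call of this type is an ancestor of another, so their index ranges are disjoint. Each block in these ranges is inserted at most twice by these calls, and it has weight at least $R/4$.

The corresponding intervals $[T_{i-1},T_i]$ thus have disjoint interiors and length at least $R/4$. At most ten of them meet any interval $[x-R,x+R]$. Therefore each $x\in\Sigma$ is counted in (5) for at most ten blocks, and the calls of this type produce at most $20s$ entries. □

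**Proof of Theorem 2.** Correctness is Lemma 5. Every block has $2r$ distinct weights, and no table has more than $s$ entries. By Lemmas 1 and 6, the insertions in Solve cost $O(rs\log^3(sw))$. This also covers sorting the items, finding the pivots, restricting the tables, and sorting the reported entries. Inserting $B_*$ costs $O(rs\log s)$. Finally, $r=O\big(\sqrt{w\log(2w)}\big)$. □

## 6 Arbitrary real weights

We now allow arbitrary positive weights. The *stabilizer* of a subset $P$ of an abelian group is the subgroup $\{g\mid P+g=P\}$.

**Lemma 7 (DeVos, Goddyn, Mohar and Šámal [13])** *Let $A$ be a finite subset of an abelian group, let $P$ be its set of subset sums (including $0$), and let $H$ be the stabilizer of $P$. Then*

$$|P|\ge|H|+\tfrac1{64}|A\setminus H|^2 .$$

We shall apply this in the circle $\mathbb R/u\mathbb Z$, where $u$ is one of the weights. The next lemma supplies a suitable modulus.

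**Lemma 8** *Let $u_1,\dots,u_k$ be the $k$ largest distinct weights, and let $A$ be the set of the other distinct weights. For some $j$, the subset sums of $A$ occupy at most $s/k$ residue classes modulo $u_j$.*

**Proof.** Let $\Sigma_j\subseteq\Sigma$ be the set of subset sums of $A\cup\{u_1,\dots,u_j\}$, for $0\le j\le k$. Suppose that $\Sigma_0$ occupies $\rho_j$ classes modulo $u_j$.

In each of these classes, take the largest element of $\Sigma_{j-1}$ and add $u_j$ to it. This gives $\rho_j$ distinct elements of $\Sigma_j\setminus\Sigma_{j-1}$. Hence $\rho_1+\dots+\rho_k\le s$. □

> **Algorithm B**
>
> **Input:** The sorted list of distinct weights.
>
> **Step 1:** Set $k=1$.
>
> **Step 2:** If there are at most $k$ distinct weights, declare all of them *exceptional* and stop. Otherwise let $A$ consist of all but the $k$ largest.
>
> **Step 3:** For each of the $k$ largest weights $u$, work in $\mathbb R/u\mathbb Z$ as follows.
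>
> - **Step 3.1:** Set $P=H=\{0\}$.
> - **Step 3.2:** Scan the elements $x\in A$. If $x\notin H$, replace $P$ by $P\cup(P+x)$ and let $H$ be its stabilizer. Abandon $u$ as soon as $|P|>k^2$.
> - **Step 3.3:** If $u$ was not abandoned, declare the weights in $A\cap H$ *regular* and all other weights *exceptional*. Set $\delta=u/|H|$ and stop.
>
> **Step 4:** Double $k$ and return to Step 2.
>
> **Output:** The number $k$, the two classes of weights, and the unit $\delta$ if it was defined.

**Lemma 9** *Algorithm B stops with $k<2s^{1/3}$, after $O(s^{4/3}\log s)$ operations. At most $9k$ distinct weights are exceptional, and every regular weight has the form $\nu\delta$ with an integer $1\le\nu\le k^2$.*

**Proof.** All elements of $A$ lie in $(0,u)$, so they remain distinct modulo $u$. If $x\in H$, then $P\cup(P+x)=P$. Thus, throughout Step 3.2, $P$ is the set of subset sums modulo $u$ of the part $A'$ of $A$ scanned so far.

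By Lemma 8, the algorithm stops no later than the first $k$ with $k^3\ge s$. Hence $k<2s^{1/3}$.

If it stops in Step 2, the assertions about the weights are trivial. Suppose it stops in Step 3.3. Then $|P|\le k^2$, and Lemma 7 gives $|A\setminus H|\le8k$. So at most $9k$ weights are exceptional. Since $0\in P$, we have $H\subseteq P$ and $|H|\le k^2$. As a finite subgroup of the circle, $H$ consists of the multiples of $u/|H|$. This proves the assertion about regular weights.

It remains to bound the running time. We keep $P$ and $H$ as sorted subsets of $[0,u)$. A test for membership in $H$ takes $O(\log(2k))$ time.

An update of $P$ takes $O(k^2)$ time by merging, and so does the computation of its stabilizer. Indeed, if $P=\{0=p_0<p_1<\cdots\}$, then $p_j$ stabilizes $P$ exactly when the cyclic sequence of gaps of $P$ is invariant under a shift by $j$ places. All such shifts are found in linear time by string matching [17].

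We next count the updates for a fixed $u$. A translation preserving $P$ also preserves $P\cup(P+x)$, so $H$ only grows. Its size at least doubles whenever it changes. Hence updates are made under only $O(\log(2k))$ different stabilizers.

Consider the moment just before the last update made under a given stabilizer $H$. All earlier updates under $H$ were caused by elements of $A'\setminus H$, and $|P|\le k^2$. By Lemma 7 there were at most $8k$ of them. Altogether there are $O(k\log(2k))$ updates for this $u$.

One modulus therefore costs $O((k^3+n)\log(2k))$, and one value of $k$ costs $k$ times as much. Summing over the powers of two below $2s^{1/3}$, and using $n<s$, gives the stated bound. □

**Proof of Theorem 1.** We normalize the instance as in Section 3. If no item remains, there is nothing to do. Otherwise we sort the weights and run Algorithm B.

Measured in the unit $\delta$, the regular weights are integers in $[1,k^2]$, and the items having these weights have at most $s$ subset sums. By Theorem 2, their profile can be computed in $O(sk\log^{7/2}s)$ time. If there are no regular weights, this profile is $h_0$.

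We return to the original unit and insert all remaining items. They have at most $9k$ distinct weights, and the resulting table has $s$ entries. By Lemma 1 this costs $O(ks\log s)$.

Since $k<2s^{1/3}$, the total time is $O(n+s^{4/3}\log^{7/2}s)$. We compute $z$ in the same way, and recover optimal vectors through the pointers of Section 3. Finally, $2s$ evaluations of $F$ solve (1). □

## 7 The structure of all optimal solutions

The optimal solutions for all values of $l_1$ form an $n\times s$ binary matrix. This matrix always has a description of nearly linear size.

In this section the weights are arbitrary positive reals. For $t\in\Sigma$, let $S_t$ be the lexicographically largest of the most profitable sets of weight $t$, now taken over all items.

**Proposition 1** *The sets $U_i=\{t\in\Sigma\mid i\in S_t\}$, $i=1,\dots,n$, can be partitioned into at most $\frac12s\log_2s$ arithmetic progressions in total, those in $U_i$ having difference $a_i$.*

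**Proof.** Split $U_i$ into maximal progressions of difference $a_i$, and let $t$ be the first term of one of them. Then $t-a_i\in\Sigma$ and $i\notin S_{t-a_i}$.

Order sets first by profit and then lexicographically. In this order $S_t\setminus\{i\}$ is at most $S_{t-a_i}$, and $S_{t-a_i}\cup\{i\}$ is at most $S_t$. Adding a common item to two sets preserves their order, so $S_t=S_{t-a_i}\cup\{i\}$.

Thus distinct progressions give distinct edges of the $n$-cube joining members of $\{S_t\mid t\in\Sigma\}$. Any $s$ vertices of the cube span at most $\frac12s\log_2s$ edges [14]. □

This suggests that the profile might be computable in $n+s^{1+o(1)}$ time. We have not proved this, and we do not claim that the exponent $4/3$ is optimal.

Sharpening Lemma 3 cannot lower the exponent. If $r(r+1)/2<w$, then the set $\{w-1,\dots,w-r\}$ has no positive subset sum in common with any number of copies of $w$. The threshold in that lemma is therefore tight up to a factor $O(\sqrt{\log w})$.
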